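# How Many Moments Does Blind Estimation of the Linear Discriminant Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skewness and kurtosis recover Fisher's linear discriminant without class labels when two normal groups share a covariance matrix. We ask how many moments are needed for $k$ normal groups with arbitrary covariance matrices, and show that the answer is exactly $4k-4$. A quantitative form of the result shows that the discriminant subspace can be estimated uniformly consistently if and only if $nr^{4k-4}\to\infty$, where $r$ is a lower bound for the non-zero Fisher eigenvalues. For two groups, skewness and kurtosis thus remain sufficient, although no projection index built from them is Fisher consistent. We give an estimator that uses only these two cumulants and is root-$n$ consistent at every mixture. Its worst-case error, of order $(nr^4)^{-1/6}$, is minimax for weakly separated groups.

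## 1 Introduction

Fisher's linear discriminant is the direction that maximizes the ratio of between-group variance to total variance. This definition asks nothing of the group covariance matrices, and with labeled data linear discriminant analysis (LDA) estimates the direction consistently whether they are equal or not.

The discriminant can also be estimated *blindly*, that is, without the labels. Peña and Prieto (2001) did so by projection pursuit with kurtosis, and Loperfido (2013) with skewness. Radojičić, Nordhausen and Virta (2021) showed that a convex combination of the two squared cumulants works for every mixing proportion of two normal groups, and computed its efficiency relative to LDA. Further estimators appear in Loperfido (2015) and Radojičić, Nordhausen and Virta (2026). All these consistency results assume equal or proportional covariance matrices. The assumption is hard to check without labels, and it matters, because differences in covariance create skewness and kurtosis of their own.

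This raises a natural question. Can low-order moments tell a difference in means from a difference in covariances, for *every* normal mixture? We show that for $k$ groups the moments up to order $4k-4$ can, and those up to order $4k-5$ cannot. The same number gives the exact order of the sample size needed to estimate the discriminant subspace. The criterion reverses the logic of projection pursuit: it characterizes the projections in which the group means coincide, and obtains the discriminant subspace as their orthogonal complement.

The closest earlier results are of three kinds.

1) Under a common covariance matrix, order $2k$ is necessary and sufficient. See Lindsay (1989), Wu and Yang (2020) and Bui (2026) for the parameters, and Do and Dao (2026, Theorem 11.7) for the span of the means.
2) Under arbitrary covariance matrices, one can first identify the whole mixture. This takes order $4k-2$ (Kalai, Moitra and Valiant, 2010; Moitra and Valiant, 2010). For two groups with Fisher ratio $r$, it takes a sample of order $r^{-6}$ (Hardt and Price, 2015), whereas we find the threshold $r^{-4}$ for the discriminant. The recent minimax results in arXiv:2612.46005 and arXiv:2612.49006 also concern the whole mixing distribution.
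3) Less suffices for generic parameters (Améndola, Ranestad and Sturmfels, 2018) or for groups with little overlap (Brubaker and Vempala, 2008). We assume neither.

Our main proof starts from the idea of Kalai, Moitra and Valiant of counting sign changes along the heat flow. Their count gives $4k-2$. To reach $4k-4$, we count on a half-line, first with an absorbing and then with a reflecting boundary. The first count determines the direction of the flux through the origin, and the second uses it.

Section 2 treats identification, first for two groups and then in general. Section 3 treats estimation, and Section 4 lists what remains open. All proofs are in Appendix A.

## 2 Identification of the linear discriminant

Let $k\ge2$ and let the pair $(\mathbf x,y)$ satisfy
$$
P(y=j)=\alpha_j>0,\qquad \mathbf x\mid y=j\sim\mathcal N_p(\boldsymbol\mu_j,\boldsymbol\Sigma_j),\qquad j=1,\dots,k, \tag{1}
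$$
where the $\boldsymbol\Sigma_j$ are arbitrary positive definite matrices. Groups may coincide, so $k$ need only be an upper bound. Put $\boldsymbol\mu=\mathrm E(\mathbf x)$, $\mathbf C=\mathrm{Cov}(\mathbf x)$ and $\mathbf B=\sum_j\alpha_j(\boldsymbol\mu_j-\boldsymbol\mu)(\boldsymbol\mu_j-\boldsymbol\mu)'$. The Fisher ratio of a direction $\mathbf u\ne\mathbf 0$ and the discriminant subspace are
$$
r(\mathbf u)=\frac{\mathbf u'\mathbf B\mathbf u}{\mathbf u'\mathbf C\mathbf u},\qquad \mathcal D=\mathbf C^{-1}\operatorname{span}\{\boldsymbol\mu_1-\boldsymbol\mu,\dots,\boldsymbol\mu_k-\boldsymbol\mu\}.
$$
In the inner product $\mathbf u'\mathbf C\mathbf v$, the subspace $\mathcal D$ is the orthogonal complement of $\mathcal Z=\ker\mathbf B$. It is therefore enough to identify $\mathcal Z$.

We write $m_j(\mathbf u)$ for the $j$th moment of the standardized projection $\mathbf u'(\mathbf x-\boldsymbol\mu)/(\mathbf u'\mathbf C\mathbf u)^{1/2}$. Thus $\gamma=m_3$ is skewness and $\kappa=m_4$ is kurtosis. Uniform statements assume $\min_j\alpha_j\ge\alpha_0$ for a fixed $\alpha_0\in(0,1/k)$.

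### 2.1 Two groups

Let $k=2$ and $\boldsymbol\mu_1\neq\boldsymbol\mu_2$. Then $\mathcal D$ is spanned by $\boldsymbol\theta=\boldsymbol\Sigma^{-1}(\boldsymbol\mu_2-\boldsymbol\mu_1)$, where $\boldsymbol\Sigma=\alpha_1\boldsymbol\Sigma_1+\alpha_2\boldsymbol\Sigma_2$. With $\beta=\alpha_1\alpha_2$, define
$$
\mathbf a=\sqrt\beta\,(\boldsymbol\mu_2-\boldsymbol\mu_1),\qquad \mathbf A=\sqrt\beta\,(\boldsymbol\Sigma_2-\boldsymbol\Sigma_1),\qquad \xi=(\alpha_1-\alpha_2)/\sqrt\beta,
$$
and the forms $l=\mathbf a'\mathbf u$, $e=\mathbf u'\mathbf A\mathbf u$ and $q=3e+\xi l^2$. The following lemma rearranges the moment equations of Pearson (1894).

**Lemma 1.** *The third and fourth cumulants of $\mathbf u'\mathbf x$ satisfy*
$$
K_3=lq,\qquad 3K_4=q^2+4\xi l^2q-(6+2\xi^2)l^4, \tag{2}
$$
*and hence*
$$
K_3^2=l^2(K_4+2l^4+6e^2). \tag{3}
$$
*Consequently, $r(\mathbf u)=0$ if and only if $\gamma(\mathbf u)=0$ and $\kappa(\mathbf u)\ge3$.*

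The functions $\gamma$ and $\kappa$, together with $\mathbf C$, thus always determine the discriminant. However, it cannot be found by maximizing an index built from them, even when the mixing proportion is known.

**Theorem 1.** *Let $p\ge2$ and $\alpha_1\ne1/2$. There exist a two-group mixture with these proportions and a direction $\mathbf u$ such that*
$$
r(\mathbf u)<r(\boldsymbol\theta),\qquad\gamma(\mathbf u)=\gamma(\boldsymbol\theta),\qquad\kappa(\mathbf u)=\kappa(\boldsymbol\theta).
$$
*For this mixture, no function of skewness and kurtosis is uniquely maximized by the discriminant direction.*

Good separation does not rescue the usual indices. Take $p=2$, $\alpha_1=1/2$, $\mathbf C=\mathbf I_2$, $\mathbf a=(\rho,0)'$ and $\mathbf A=\operatorname{diag}(0,\sqrt{0.9})$, where $0<\rho<1$. Then $K_4=2.7u_2^4-2\rho^4u_1^4$. However close $\rho$ is to one, the squared excess kurtosis is maximized at $(0,1)'$, where the group means coincide.

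### 2.2 Any number of groups

If $r(\mathbf u)=0$, the standardized projection is a centered normal scale mixture. Its odd moments vanish, and $m_{2j}/(2j-1)!!$ is the $j$th moment of its random variance. This suggests the Hankel matrix and the index
$$
\mathbf H(\mathbf u)=\left(\frac{m_{2i+2j}(\mathbf u)}{(2i+2j-1)!!}\right)_{i,j=0}^{k-1},\qquad
\Delta(\mathbf u)=\max\big\{|m_3(\mathbf u)|,|m_5(\mathbf u)|,\dots,|m_{4k-5}(\mathbf u)|,\,-\lambda_{\min}(\mathbf H(\mathbf u))\big\}.
$$
The index is non-negative and uses moments of order at most $4k-4$. Our main result is that the evident necessary condition $\Delta(\mathbf u)=0$ is also sufficient.

**Theorem 2.** *Given model (1),*

1) *$\Delta(\mathbf u)=0$ if and only if $r(\mathbf u)=0$. In particular, the moments of $\mathbf x$ up to order $4k-4$ determine $\mathcal D$.*
2) *If $\min_j\alpha_j\ge\alpha_0$, then $\Delta(\mathbf u)\ge c\,r(\mathbf u)^{2k-2}$ for all $\mathbf u\neq\mathbf 0$, where $c>0$ depends only on $k$ and $\alpha_0$.*

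The constant in part 2) does not depend on the covariance matrices. They may be equal, nearly equal or very different.

**Theorem 3.** *For all $k\ge2$ and $p\ge1$, there are two mixtures (1) with $\min_j\alpha_j\ge\alpha_0$ whose moments agree up to order $4k-5$, one with $\dim\mathcal D=1$ and the other with $\mathcal D=\{\mathbf 0\}$. Moreover, the exponent $2k-2$ in Theorem 2 cannot be lowered.*

Unequal covariance matrices therefore raise the required order from $2k$ to $4k-4$. The two numbers agree only when $k=2$.

## 3 Estimation of the linear discriminant

Let $\mathbf x_1,\dots,\mathbf x_n$ be an unlabeled sample from (1), with $p$ fixed. The sample versions of $\mathbf C,\gamma,\kappa,\Delta$ are denoted by $\mathbf C_n,\gamma_n,\kappa_n,\Delta_n$. The distance $d$ between two subspaces is the operator norm of the difference of their orthogonal projections, in the inner product $\mathbf u'\mathbf C\mathbf v$. It equals one when the dimensions differ, and for two lines it is the sine of their angle.

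### 3.1 The required sample size

Given a threshold $\varepsilon_n$, let $\mathcal Z_n$ be any subspace of maximal dimension on which $\Delta_n\le\varepsilon_n$. Let $\mathcal D_n$ be its $\mathbf C_n$-orthogonal complement. Denote by $\mathcal P(r)$ the set of mixtures (1) in which $\min_j\alpha_j\ge\alpha_0$ and every non-zero eigenvalue of $\mathbf C^{-1}\mathbf B$ is at least $r$.

**Theorem 4.** *Let $r_n\in(0,1)$.*

1) *If $nr_n^{4k-4}\to\infty$ and $n^{-1/2}\ll\varepsilon_n\ll r_n^{2k-2}$, then $d(\mathcal D_n,\mathcal D)\to0$ in probability, uniformly over $\mathcal P(r_n)$.*
2) *If $nr_n^{4k-4}\not\to\infty$, then no estimator has this property.*

Part 2) covers all blind estimators, whether or not they are based on moments. For a fixed mixture, part 1) gives consistency whenever $n^{-1/2}\ll\varepsilon_n\ll1$.

### 3.2 Rates for two groups

For $k=2$ we can also determine rates. Let $\xi_0$ be the largest value of $|\xi|$ allowed by $\min_j\alpha_j\geq\alpha_0$. Regard (2) as defining $K_3$ and $K_4$ for every triple $(\mathbf a,\mathbf A,\xi)$ with $\mathbf A$ symmetric and $|\xi|\le\xi_0$. Let $(\mathbf a_n,\mathbf A_n,\xi_n)$ be any minimizer of
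$$
\max_{\mathbf u'\mathbf C_n\mathbf u=1}\ \max\big\{|\gamma_n(\mathbf u)-K_3(\mathbf u)|,\ |\kappa_n(\mathbf u)-3-K_4(\mathbf u)|\big\},
$$
and put $\boldsymbol\theta_n=\mathbf C_n^{-1}\mathbf a_n$. A minimizer exists, since bounds on $K_3$ and $K_4$ bound $l$ by (3), and then $q$ by (2).

**Theorem 5.** *Let $k=2$, $p\ge2$, $\boldsymbol\mu_1\ne\boldsymbol\mu_2$ and $\min_j\alpha_j\ge\alpha_0$.*

1) *At every fixed mixture, $d(\boldsymbol\theta_n,\boldsymbol\theta)=O_P(n^{-1/2})$.*
2) *Uniformly over all mixtures, $d(\boldsymbol\theta_n,\boldsymbol\theta)=O_P[\{n\,r(\boldsymbol\theta)^4\}^{-1/6}]$.*
3) *There are $c,r_0>0$ such that, for $r\le r_0$ and $n\le r^{-5}$, every estimator $\hat{\boldsymbol\theta}$ satisfies*
$$
\sup_{r(\boldsymbol\theta)\ge r}P\Big[d(\hat{\boldsymbol\theta},\boldsymbol\theta)\ge\tfrac12\min\{1,(nr^4)^{-1/6}\}\Big]\ge c .
$$

Part 1) has no exceptional proportions or covariance matrices, even though four moments need not identify the mixture, or even the length of $\mathbf a$.

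For balanced groups with a common covariance matrix, the limiting standard error in Radojičić et al. (2021) is of order $(nr^4)^{-1/2}$ as $r\to0$. By parts 2) and 3), unequal covariance matrices leave the threshold $n\asymp r^{-4}$ unchanged, but just above it they replace this error by its cube root.

## 4 Discussion

Blind estimation of the discriminant needs no assumption on the covariance matrices of normal groups. It also needs fewer moments and fewer observations than estimation of the mixture. What must be given up is the maximization of a skewness–kurtosis index.

Several questions remain open. The examples in Theorem 3 have discriminant subspaces of different dimensions, and for $k\ge3$ we do not know whether fewer moments suffice when the dimension is given. We have not determined the two-group minimax rate for $n>r^{-5}$, or the limiting distribution of $\boldsymbol\theta_n$. Finally, both estimators are defined by non-convex problems in fixed dimension, and we make no claim about their computation.

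## Appendix A. Proofs of technical results

Throughout, $\varphi_v$ is the density of $\mathcal N(0,v)$, and $\lesssim$ and $\asymp$ denote inequality and equality up to constant factors.

**Proof of Lemma 1.** Let $b=\alpha_1/\sqrt\beta$ if $y=2$ and $b=-\alpha_2/\sqrt\beta$ if $y=1$. The first four cumulants of $b$ are $0,1,\xi$ and $\xi^2-2$. Given $b$, the variable $\mathbf u'(\mathbf x-\boldsymbol\mu)$ is normal with mean $bl$ and variance $\mathbf u'\boldsymbol\Sigma\mathbf u+be$. Its cumulant generating function is therefore $s^2\mathbf u'\boldsymbol\Sigma\mathbf u/2+\psi(sl+s^2e/2)$, where $\psi$ is that of $b$. Expanding gives
$$
K_3=3le+\xi l^3,\qquad K_4=3e^2+6\xi l^2e+(\xi^2-2)l^4,
$$
and (2) and (3) follow by substitution. If $l=0$, then $K_3=0$ and $K_4=3e^2\ge0$. Conversely, $K_3=0$ and $K_4\ge0$ force $l=0$ by (3). ∎

**Proof of Theorem 1.** Consider $1+4\xi l^3-(6+2\xi^2)l^6=0$ as a quadratic equation in $l^3$. Its roots have opposite signs and, as $\xi\ne0$, a non-zero sum. So there are real solutions with $|l_1|>|l_2|>0$. Put $e_j=(1/l_j-\xi l_j^2)/3$.

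For $p=2$, take
$$
\mathbf a=t(l_1,l_2)',\qquad \mathbf A=t^2\operatorname{diag}(e_1,e_2),\qquad \mathbf C=\begin{pmatrix}1&l_2/l_1\\ l_2/l_1&1\end{pmatrix}.
$$
The group covariance matrices $\mathbf C-\mathbf a\mathbf a'+b\mathbf A$ are positive definite for small $t>0$. The discriminant is proportional to $\mathbf C^{-1}\mathbf a$, and hence to $(1,0)'$. By (2), both coordinates have skewness $t^3$ and kurtosis $3$, while their Fisher ratios are $t^2l_1^2>t^2l_2^2$. Take $\mathbf u=\pm(0,1)'$, with the sign of $l_1$. For $p>2$, append independent standard normal coordinates. ∎

The proof of Theorem 2 needs two preparations.

*Moment functionals.* A *configuration* is a finite list of triples $(\alpha_i,\mu_i,v_i)$ with $\alpha_i>0$ and $\mu_i,v_i\in\mathbb R$. For a polynomial $Q$ in one variable $v$, define
$$
L(Q)=\sum_i\alpha_i\sum_{j\ge0}\frac{2^j\mu_i^{2j}}{(2j)!}Q^{(j)}(v_i),\qquad
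M(Q)=\sum_i\alpha_i\sum_{j\ge0}\frac{2^j\mu_i^{2j+1}}{(2j+1)!}Q^{(j)}(v_i). \tag{A.1}
$$
Suppose all $v_i>0$, and let $m_j$ be the moments of $\sum_i\alpha_i\varphi_{v_i}(x-\mu_i)$. The binomial formula for normal moments gives
$$
L(v^j)=\frac{m_{2j}}{(2j-1)!!},\qquad M(v^j)=\frac{m_{2j+1}}{(2j+1)!!}.
$$
In particular, $\mathbf H$ is the matrix of the quadratic form $R\mapsto L(R^2)$ on polynomials of degree at most $k-1$.

*Sign patterns.* Consider objects on $[0,\infty)$ consisting of a bounded continuous function and finitely many point masses. The sign at $x$ is that of the mass at $x$ if there is one, and that of the function otherwise. An *alternation of length $m$* is a sequence $x_1<\dots<x_m$ at which the signs are non-zero and alternate. It is *positive* if its first sign is $+$.

The reflecting and absorbing heat flows on $[0,\infty)$ have the kernels
$$
G_t^{\pm}(x,z)=\varphi_t(x-z)\pm\varphi_t(x+z).
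$$
Up to positive factors depending on $x$ or $z$ alone, these are $\cosh(xz/t)$ and $\sinh(xz/t)$. They are strictly totally positive on $[0,\infty)^2$ and $(0,\infty)^2$, respectively. By the variation diminishing theorem (Karlin, 1968, Chapter 5, Theorem 3.1), such a kernel does not increase the number of sign changes, and it preserves the order of the signs when that number is unchanged. We use the following three facts.

- **(P1)** If there is an alternation after either flow, there was one of the same length and first sign before it.
- **(P2)** If there is an alternation of length $m\ge3$ after a point mass is added, there was one of length $m-2$ and the same first sign before.
- **(P3)** If there is a positive alternation after a negative mass is added at the origin, there was one of the same length before.

Fact (P1) follows from the theorem just quoted. For (P2), at most one point of the alternation is affected, and we delete it together with a neighbor. For (P3), the origin can only be the first point, and a positive sign there was already positive.

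**Lemma A.1.** *Consider a configuration of size $k\ge2$. If $M(Q)=0$ whenever $\deg Q\le2k-3$, and $L(R^2)\ge0$ whenever $\deg R\le k-1$, then $\mu_1=\dots=\mu_k=0$.*

**Proof.** *Step 1: a matching scale mixture.* Non-negative polynomials in one variable are sums of squares. Hence, on polynomials of degree at most $2k-2$, the functional $L$ lies in the closed convex cone generated by point evaluations. This cone is the conic hull of the point evaluations and the leading coefficient, since after normalization these form a compact set in a hyperplane not containing zero. So there is a finitely supported positive measure $\nu$ on $\mathbb R$ with
$$
L(v^j)=\int v^j\,d\nu\quad(j\le2k-3),\qquad L(v^{2k-2})\ge\int v^{2k-2}\,d\nu .
$$
By (A.1), these relations and the hypotheses are preserved by a common shift of the $v_i$ and $\nu$. We may thus assume that the $v_i$ and the atoms of $\nu$ are positive.

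For $t\in\mathbb R$, put
$$
f(x,t)=\sum_{i:\,t+v_i>0}\alpha_i\varphi_{t+v_i}(x-\mu_i),\qquad w(x,t)=f(x,t)-f(-x,t),
$$
and for $t\ge0$ put $g(x,t)=f(x,t)-\int\varphi_{t+v}(x)\,d\nu(v)$. The moments of $g(\cdot,0)$ vanish up to order $4k-5$, and the next one is non-negative. The moments of $w(\cdot,0)$ vanish up to order $4k-4$. Changing the signs of all $\mu_i$ if necessary, we assume that the first non-zero odd moment of $f(\cdot,0)$, if there is one, is positive.

Suppose that some $\mu_i\ne0$. Distinct normal densities are linearly independent, so $g(\cdot,0)\not\equiv0$.

*Step 2: large times.* Let $F\not\equiv0$ be a linear combination of normal densities. It has a non-zero moment, since its moment generating function is entire. If $m_N$ is the first one, Taylor's formula gives
$$
t^{(N+1)/2}(F*\varphi_t)(x\sqrt t)\to m_N\,\mathrm{He}_N(x)\varphi_1(x)/N!\qquad(t\to\infty).
$$
The Hermite polynomial $\mathrm{He}_N$ has $\lfloor N/2\rfloor$ positive zeros, all simple. So for large $t$, the function $F*\varphi_t$ has an alternation in $(0,\infty)$ of length $\lfloor N/2\rfloor+1$ whose last sign is that of $m_N$.

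For $g$, either $N\ge4k-2$, or $N\in\{4k-4,4k-3\}$ and $m_N>0$. In both cases, for large $t$,
$$
g(\cdot,t)\text{ has a positive alternation of length }2k-1\text{ in }(0,\infty). \tag{A.2}
$$
The same holds for $w$, unless $w(\cdot,0)\equiv0$.

*Step 3: the flux at the origin.* We claim that
$$
\partial_xf(0,t)\ge0\qquad\text{for all }t\in\mathbb R. \tag{A.3}
$$
If $w(\cdot,0)\equiv0$, linear independence shows that $w(\cdot,t)\equiv0$ for all $t$, and (A.3) holds. Otherwise, note that on $[0,\infty)$ the function $w$ starts from zero, follows the absorbing flow, and receives the mass $\alpha_i\operatorname{sign}(\mu_i)$ at the point $|\mu_i|$ at time $-v_i$.

Fix $t$, and let $j$ be the number of these $k$ additions made strictly before $t$. The case $j=0$ is trivial, so let $j\geq1$. Going backwards from a large time, (P1) and (P2) show that $w(\cdot,t)$ has a positive alternation of length $2k-1-2(k-j)=2j-1$.

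If $\partial_xf(0,t)<0$, then $w(\cdot,t)$ is negative just to the right of the origin. It then has an alternation of length $2j$. Going further back through $j-1$ additions yields an alternation of length two for a single point mass, which is impossible. This proves (A.3).

*Step 4: the reflecting flow.* Conditioning Brownian motion on its first passage through the origin gives
$$
\varphi_\tau(x+z)=\int_0^\tau\frac zs\,\varphi_s(z)\,\varphi_{\tau-s}(x)\,ds,\qquad x,z>0 .
$$
Apply this directly to the terms of $f$ with $\mu_i<0$. For $\mu_i>0$, first write $\varphi_\tau(x-\mu_i)=G^+_\tau(x,\mu_i)-\varphi_\tau(x+\mu_i)$. The derivative of $\varphi_s(x-\mu)$ at $x=0$ is $(\mu/s)\varphi_s(\mu)$, and $G_\tau^+(x,0)=2\varphi_\tau(x)$. Hence, for $x,t>0$,
$$
g(x,t)=\sum_{\mu_i>0}\alpha_iG^+_{t+v_i}(x,\mu_i)+\frac12\sum_{\mu_i=0}\alpha_iG^+_{t+v_i}(x,0)-\frac12\int_{s<t} G^+_{t-s}(x,0)\,d\pi(s),
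$$
where $\pi$ is the sum of $\partial_xf(0,s)\,ds$ and the image of $\nu$ under $v\mapsto-v$. By (A.3), $\pi$ is a positive measure. On $(-\infty,t)$ it is finite and has bounded support.

Fix $t$ and $2k-1$ points as in (A.2). Replace the integral by a Riemann sum fine enough to preserve the signs at these points. The resulting function is built from zero by the reflecting flow and finitely many additions. These are one positive mass for each $i$ with $\mu_i\ge0$, and negative masses at the origin.

Suppose at most $k-1$ of the $\mu_i$ were non-negative. Going backwards with (P1)–(P3) would then give a point at which the zero function is positive. So all $\mu_i\ge0$. Since $\sum_i\alpha_i\mu_i=M(1)=0$, all of them vanish, a contradiction. ∎

**Proof of Theorem 2.** The standardized projection is a configuration with $\sum_i\alpha_i\mu_i=0$, $\sum_i\alpha_i(\mu_i^2+v_i)=1$ and $r(\mathbf u)=\sum_i\alpha_i\mu_i^2$. If $r(\mathbf u)=0$, then $M=0$ and $L(R^2)=\sum_i\alpha_iR(v_i)^2\geq0$, so $\Delta(\mathbf u)=0$. The converse is Lemma A.1. This proves part 1).

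For part 2), put $\rho=\max_i|\mu_i|$, so that $r(\mathbf u)\le\rho^2$. All $\mu_i^2$ and $v_i$ are at most $1/\alpha_0$. Suppose that $\rho>0$ and $\Delta/\rho^{4k-4}\to0$ along a sequence of configurations. We derive a contradiction by magnifying around a suitably chosen component.

*The choice of component.* Define
$$
d_{ij}=|v_i-v_j|+\mu_i^2,\qquad \Phi_i=\mu_i^2\prod_{j\ne i}d_{ij}^2,\qquad \omega=\rho^2+\max_{i,j}|v_i-v_j| .
$$
Relabel so that $\Phi_1$ is the largest, and put $\lambda=|\mu_1|\in(0,\rho]$. For an index $i$ with $|\mu_i|=\rho$, every $d_{ij}$ with $j\neq i$ is at least $\rho^2$, and one of them is at least $\omega/2$. Therefore
$$
\Phi_1\ge\rho^{4k-6}\omega^2/4 . \tag{A.4}
$$
Let tildes refer to the configuration $\tilde\mu_i=\mu_i/\lambda$, $\tilde v_i=(v_i-v_1)/\lambda^2$. If $Q(v)=\tilde Q\{(v-v_1)/\lambda^2\}$, then $L(Q)=\tilde L(\tilde Q)$ and $M(Q)=\lambda\tilde M(\tilde Q)$. Also, $\Phi_i=\lambda^{4k-2}\tilde\Phi_i$.

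Pass to a subsequence along which the weights converge and the indices split into two sets: $\tilde v_i$ converges for $i\in I$, and $|\tilde v_j|\to\infty$ for $j\in J$. Then $1\in I$. Let $h=|I|$ and $\Pi=\prod_{j\in J}\tilde v_j^2$, so that $\tilde\Phi_1\asymp\Pi$.

If $i\in I$ and $|\tilde\mu_i|\ge1$, then $\tilde\Phi_i\gtrsim\tilde\mu_i^2\Pi$. By the maximality of $\Phi_1$, the $\tilde\mu_i$ with $i\in I$ are bounded, and we may assume that they converge. The components in $I$ thus tend to a configuration of size $h$ whose first mean is $\pm1$. Denote its functionals by $L_\infty$ and $M_\infty$.

*The components in $J$.* For $j\in J$, let $T_j=|\tilde v_j|+\tilde\mu_j^2\to\infty$. The inequality $\tilde\Phi_j\le\tilde\Phi_1$ gives
$$
\Pi^{-1}\tilde\mu_j^4\prod_{i\in J\setminus\{j\}}\tilde d_{ji}^{\,2}\lesssim\tilde\mu_j^2\,T_j^{-2h}. \tag{A.5}
$$
Define $|Q|_j=\sum_{m\ge0}\tilde\mu_j^{2m}|Q^{(m)}(\tilde v_j)|/m!$. This seminorm is submultiplicative, and $|v-\tilde v_i|_j=\tilde d_{ji}$. By (A.1), component $j$ contributes at most $|Q|_j$ in absolute value to $\tilde L(Q)$, and at most $|\tilde\mu_j||Q|_j$ to $\tilde M(Q)$.

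Let $S(v)=\prod_{j\in J}(1-v/\tilde v_j)$, which tends to $1$ coefficientwise. The left side of (A.5) bounds $|S^2|_j$. For fixed $Q$ of degree at most $2h-2$, it follows that $|QS^2|_j\lesssim\tilde\mu_j^2/T_j^2\le1/T_j$. Since $|\tilde\mu_j|\le T_j^{1/2}$, we obtain
$$
\tilde L(QS^2)\to L_\infty(Q),\qquad\tilde M(QS^2)\to M_\infty(Q). \tag{A.6}
$$

*The case $h\ge2$.* Lemma A.1, applied to the limit configuration, leaves two possibilities.

The first is that $L_\infty(R^2)<0$ for some $R$ of degree at most $h-1$. In the original variable, the polynomial $\lambda^{2k-2}\Pi^{1/2}RS$ equals
$$
\pm\lambda^{2h-2}R\{(v-v_1)/\lambda^2\}\prod_{j\in J}(v-v_j).
$$
It has degree at most $k-1$ and bounded coefficients. So (A.6) gives $\Delta\gtrsim\lambda^{4k-4}\Pi$.

The second is that $M_\infty(Q)\ne0$ for some $Q$ of degree at most $2h-3$. In the original variable, $\lambda^{4k-6}\Pi\,QS^2$ has degree at most $2k-3$ and bounded coefficients. So $\Delta\gtrsim\lambda^{4k-5}\Pi\gtrsim\lambda^{4k-4}\Pi$.

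Either way, (A.4) gives $\Delta\gtrsim\Phi_1/\lambda^2\gtrsim\rho^{4k-4}$, a contradiction.

*The case $h=1$.* Choose $j_0\in J$ minimizing $|\tilde v_j|$, and let $Q=S^2/(1-v/\tilde v_{j_0})$. This polynomial has degree $2k-3$. Components with $\tilde\mu_j=0$ contribute nothing to $\tilde M(Q)$. For the other $j\in J$, we have $\tilde d_{jj_0}\ge\tilde\mu_j^2$ and $|\tilde v_{j_0}|\le T_j$, so (A.5) gives
$$
|Q|_j\lesssim\tilde\mu_j^2T_j^{-2}\,|\tilde v_{j_0}|/\tilde d_{jj_0}\le1/T_j .
$$
Hence $|\tilde M(Q)|\to\lim\alpha_1>0$. In the original variable, $\lambda^{4k-6}\Pi Q/|\tilde v_{j_0}|$ has leading coefficient $\pm1$ and bounded roots. Therefore
$$
\Delta\gtrsim\frac{\lambda^{4k-5}\Pi}{|\tilde v_{j_0}|}\gtrsim\frac{\Phi_1}{\lambda\omega}\gtrsim\rho^{4k-5}\gtrsim\rho^{4k-4},
$$
again a contradiction. ∎

**Proof of Theorem 3.** Let $Y$ have the density
$$
\frac1k\Big\{\varphi_1(x-\epsilon)+\varphi_1(x+\epsilon)+\sum_{j=2}^{k-1}\varphi_j(x)\Big\}.
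$$
At $\epsilon=0$, this is a scale mixture with $k-1$ distinct variances. The map from $k-1$ weights $w_j$ and variances $v_j$ to $(\sum_jw_jv_j^i)_{i=0}^{2k-3}$ has a non-singular Jacobian there, namely a confluent Vandermonde matrix with rescaled columns.

Fix a small $\epsilon>0$. By the inverse function theorem, some centered scale mixture $\bar Y$ with $k-1$ components has the even moments of $Y$ up to order $4k-6$. All odd moments of both vanish. Splitting the first component of $\bar Y$ in half gives $k$ weights close to $1/k>\alpha_0$. For $p>1$, append independent standard normal coordinates.

For the last claim, let $Z$ be an independent standard normal variable and let $t\to0$. The moments of $tY+Z$ and $t\bar Y+Z$ agree up to order $4k-5$, and the next ones differ by $O(t^{4k-4})$. So $tY+Z$ has $\Delta=O(t^{4k-4})$ and $r\asymp t^2$. ∎

The lower bounds use a standard moment-matching inequality, of the kind used by Hardt and Price (2015) and Wu and Yang (2020). We need it with a separate scale for each coordinate.

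**Lemma A.2.** *Let $\mathbf Y,\bar{\mathbf Y}$ be fixed normal mixtures in $\mathbb R^m$, let $\mathbf Z$ be independent and standard normal, and let $\mathbf T=\operatorname{diag}(t_1,\dots,t_m)$. There is $t_0\in(0,1]$ such that, for $0<t_i\le t_0$,*
$$
\chi^2(\mathbf T\mathbf Y+\mathbf Z,\ \mathbf T\bar{\mathbf Y}+\mathbf Z)\lesssim\sum_{\mathbf j\in\mathbb N_0^m}\frac{\mathbf t^{2\mathbf j}}{\mathbf j!}\big(\mathrm E\mathbf Y^{\mathbf j}-\mathrm E\bar{\mathbf Y}^{\mathbf j}\big)^2 .
$$
*For each $N$, the terms with $|\mathbf j|\ge N$ sum to $O(\max_it_i^{2N})$.*

**Proof.** Let $f,\bar f$ be the two densities and $\varphi$ that of $\mathbf Z$. The density of $\bar{\mathbf Y}$ is bounded below on the unit ball, so
$$
\bar f(\mathbf x)/\varphi(\mathbf x)=\mathrm E\exp\big(\mathbf x'\mathbf T\bar{\mathbf Y}-\|\mathbf T\bar{\mathbf Y}\|^2/2\big)\ge e^{-1/2}P\big(\mathbf x'\mathbf T\bar{\mathbf Y}\ge0,\ \|\bar{\mathbf Y}\|\le1\big)\gtrsim1 .
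$$
If $\sigma$ is the difference of the laws of $\mathbf Y$ and $\bar{\mathbf Y}$, then
$$
\int(f-\bar f)^2/\varphi=\iint\exp(\mathbf y'\mathbf T^2\mathbf z)\,d\sigma(\mathbf y)\,d\sigma(\mathbf z).
$$
For small $t_0$, the Gaussian tails allow the exponential to be expanded termwise. This gives the series and its convergence at $t_1=\dots=t_m=t_0$. Comparison with that value gives the last claim. ∎

We also recall that if $n\chi^2\le K$, then every test between the two laws from $n$ observations has error probabilities summing to at least $e^{-K}/2$. This follows from the Bretagnolle–Huber inequality.

**Proof of Theorem 4.** By affine equivariance, assume $\boldsymbol\mu=\mathbf 0$ and $\mathbf C=\mathbf I_p$. Then $\|\boldsymbol\mu_j\|^2$ and $\|\boldsymbol\Sigma_j\|$ are at most $1/\alpha_0$. By Chebyshev's inequality, every sample moment has error $O_P(n^{-1/2})$, uniformly over the mixtures. Hence $\sup_{\mathbf u}|\Delta_n-\Delta|\le\varepsilon_n$ with probability tending to one uniformly.

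On this event, $\Delta_n\le\varepsilon_n$ on $\mathcal Z$, so $\dim\mathcal Z_n\ge\dim\mathcal Z$. Let $\mathbf P$ be the projection onto $\mathcal D$. By Theorem 2, every unit vector $\mathbf u\in\mathcal Z_n$ satisfies
$$
r_n\|\mathbf P\mathbf u\|^2\le r(\mathbf u)\le(2\varepsilon_n/c)^{1/(2k-2)}=o(r_n).
$$
Thus $\mathcal Z_n\cap\mathcal D=\{\mathbf 0\}$ for large $n$. The dimensions of $\mathcal Z_n$ and $\mathcal Z$ then agree, and $d(\mathcal Z_n,\mathcal Z)\to0$. Since $\mathbf C_n\to\mathbf I_p$ uniformly in probability, part 1) follows.

For part 2), pass to a subsequence on which $nr_n^{4k-4}$ is bounded. Take $tY+Z$ and $t\bar Y+Z$ from the proof of Theorem 3, with $t^2\asymp r_n$ chosen so that the first has Fisher ratio $r_n$. After appending normal coordinates, both lie in $\mathcal P(r_n)$. Lemma A.2 gives $\chi^2\lesssim t^{8k-8}\asymp r_n^{4k-4}$, so no test separates them consistently. The dimension of a uniformly consistent estimator would provide such a test. ∎

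It remains to treat two groups. Take two triples $(\mathbf a,\mathbf A,\xi)$ and $(\bar{\mathbf a},\bar{\mathbf A},\bar\xi)$ with $0<\|\mathbf a\|\le1$ and $|\xi|,|\bar\xi|\le\xi_0$. Let $\varepsilon$ be the maximum of $|K_3-\bar K_3|$ and $|K_4-\bar K_4|$ on the unit sphere. Let $s$ be the sine of the angle between $\mathbf a$ and $\bar{\mathbf a}$, with $s=1$ if $\bar{\mathbf a}=\mathbf 0$.

**Lemma A.3.**

1) *$s^3\lesssim\varepsilon/\|\mathbf a\|^4$, with a constant depending only on $\xi_0$.*
2) *$s\lesssim\varepsilon$, with a constant depending also on $(\mathbf a,\mathbf A,\xi)$.*

**Proof.** Divide both vectors by $\|\mathbf a\|$ and both matrices by $\|\mathbf a\|^2$. This multiplies $\varepsilon$ by at most $\|\mathbf a\|^{-4}$. We may thus assume that $\|\mathbf a\|=1$, that $s>0$, and that $\varepsilon$ is small.

We first bound $\|\bar{\mathbf a}\|$ below. At $\mathbf u=\mathbf a$, equation (3) gives $K_4\le K_3^2-2\le2\|\bar{\mathbf a}\|^2\bar q^2+2\varepsilon^2-2$. Equation (2) gives $\bar K_4\ge\bar q^2/6-K\|\bar{\mathbf a}\|^4$, where $K$ depends only on $\xi_0$. Hence
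$$
(1/6-2\|\bar{\mathbf a}\|^2)\bar q^2-K\|\bar{\mathbf a}\|^4\le-2+\varepsilon+2\varepsilon^2,
$$
which forces $\|\bar{\mathbf a}\|\gtrsim1$.

*Part 1).* In the plane of $\mathbf a$ and $\bar{\mathbf a}$, choose unit vectors $\mathbf u\perp\bar{\mathbf a}$ and $\bar{\mathbf u}\perp\mathbf a$ with $\|\mathbf u-\bar{\mathbf u}\|\le\sqrt2s$. Put $\delta=K_4-\bar K_4$. At $\mathbf u$ we have $|l|=s$, $\bar K_3=0$ and $\bar K_4\ge0$. So (3) gives $\delta(\mathbf u)\le\varepsilon^2/s^2-2s^4$. Symmetrically, $\delta(\bar{\mathbf u})\ge-\varepsilon^2/(\|\bar{\mathbf a}\|s)^2$.

On this plane, $\delta$ is a quartic form bounded by $\varepsilon$ on the unit circle. Hence $|\delta(\bar{\mathbf u})-\delta(\mathbf u)|\lesssim s\varepsilon$. Together these give $s^6\lesssim s^3\varepsilon+\varepsilon^2$, and so $s^3\lesssim\varepsilon$.

*Part 2).* Fix the first triple, and suppose that $\varepsilon/s\to0$ along a sequence of second triples. Then $\varepsilon\to0$, and $s\to0$ by part 1). The second triples are bounded by (2) and (3), and $\lambda=\bar{\mathbf a}'\mathbf a$ is bounded away from zero.

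Along a subsequence, the direction of $\bar{\mathbf a}-\lambda\mathbf a$ converges to a unit vector $\mathbf z\perp\mathbf a$. Put $\sigma=-\bar{\mathbf a}'\mathbf z/\lambda$, so that $|\sigma|\asymp s$. On the line $\mathbf u=\mathbf z+(\tau+\sigma)\mathbf a$, $\tau\in\mathbb R$, we have
$$
l=\tau+\sigma,\qquad\bar l=\lambda\tau,\qquad q=q_0+q_1l+q_2l^2,\qquad\bar q=\bar q_0+\bar q_1\tau+\bar q_2\tau^2,
$$
with fixed $q_i$ and bounded $\bar q_i$. As polynomials in $\tau$, the cumulants of the two triples have coefficients that agree up to $o(\sigma)$.

The constant term of $K_3$ gives $q_0=0$. Its other coefficients give
$$
\lambda\bar q_0=2\sigma q_1+o(\sigma),\qquad\lambda\bar q_1=q_1+3\sigma q_2+o(\sigma),\qquad\lambda\bar q_2=q_2+o(\sigma).
$$
With $\omega=\bar\xi\lambda^2$, the coefficients of $\tau,\tau^2,\tau^3,\tau^4$ in $3\bar K_4$ are
$$
2\bar q_0\bar q_1,\qquad\bar q_1^2+2\bar q_0(\bar q_2+2\omega),\qquad2\bar q_1(\bar q_2+2\omega),\qquad\bar q_2^2+4\omega\bar q_2-2\omega^2-6\lambda^4 .
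$$

If $q_1\ne0$, then $3K_4=q_1^2l^2+O(l^3)$. The coefficient of $\tau$ forces $\lambda^2\to2$, and that of $\tau^2$ forces $\lambda^2\to1$. This is impossible.

If $q_1=0$, then $3K_4=Ql^4$ for a constant $Q$, and $\bar q_1=3\sigma\bar q_2+o(\sigma)$. The coefficient of $\tau^3$ gives $2Q=3\bar q_2(\bar q_2+2\omega)+o(1)$. Subtracting twice the relation for $\tau^4$ gives
$$
(\bar q_2-\omega)^2+3\omega^2+12\lambda^4\to0,
$$
which is also impossible. ∎

**Proof of Theorem 5.** Assume again $\boldsymbol\mu=\mathbf 0$ and $\mathbf C=\mathbf I_p$. Then $\boldsymbol\theta\propto\mathbf a$ and $\|\mathbf a\|^2=r(\boldsymbol\theta)$. The sample covariance matrix and cumulants have errors $O_P(n^{-1/2})$ uniformly, and the fitted triple does at least as well as the true one. So Lemma A.3 applies with $\varepsilon=O_P(n^{-1/2})$. The angle between $\mathbf a_n$ and $\mathbf C_n^{-1}\mathbf a_n$ is also $O_P(n^{-1/2})$. Parts 1) and 2) follow.

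For part 3), it is enough to consider $p=2$. Put $l=u_1+u_2$, $\bar l=u_2-u_1$, $\xi=\bar\xi=\xi_0$ and $\eta=-(3+\xi^2)/\xi$. Define
$$
q=\eta\,\bar l(l+\bar l),\qquad\bar q=\eta\,l(l+\bar l).
$$
For a large fixed $V$, these two triples are realized by centered mixtures $\mathbf Y,\bar{\mathbf Y}$ with covariance matrix $V\mathbf I_2$. By (2), $K_3=\bar K_3$ and
$$
3(K_4-\bar K_4)=(l^2-\bar l^2)\big\{\eta(2\xi-\eta)(l+\bar l)^2-2(3+\xi^2+\xi\eta)(l^2+\bar l^2)\big\}=16\eta(2\xi-\eta)\,u_1u_2^3 .
$$
So among the moments of order at most four, only the one with multi-index $(1,3)$ differs.

Let $\zeta=\min\{1,(nr^4)^{-1/6}\}$, $t^2=2r$ and $\mathbf T=\operatorname{diag}(t,t\zeta)$. The mixtures $\mathbf T\mathbf Y+\mathbf Z$ and $\mathbf T\bar{\mathbf Y}+\mathbf Z$ share the covariance matrix $\mathbf I_2+V\mathbf T^2$. For small $r$, both have $r(\boldsymbol\theta)\ge t^2/(1+Vt^2)\ge r$.

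After whitening, their discriminants are proportional to $(\pm1,\zeta_*)'$, where $\zeta_*^2=\zeta^2(1+Vt^2)/(1+Vt^2\zeta^2)\in[\zeta^2,1]$. Their distance is $2\zeta_*/(1+\zeta_*^2)\ge\zeta$. On the other hand, Lemma A.2 gives
$$
n\chi^2\lesssim nr^4\zeta^6+nr^5\le2 .
$$
The test that selects the discriminant nearer to $\hat{\boldsymbol\theta}$ therefore errs with probability at least some $c>0$ under one of the two mixtures. When it errs, $d(\hat{\boldsymbol\theta},\boldsymbol\theta)\ge\zeta/2$. ∎
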